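# An Optimal 1/N Balance-Equation Residual for Every Markov Chain on [0,1], with Error Bounds for Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mehrotra approximate the stationary distribution of a Markov chain on $[0,1]$ by that of an $N$-state chain. Their supremum-norm error is $O(1/N)$ when the transition operator is compact, its fixed point is unique up to scaling, and the kernel is Lipschitz. We give a deterministic adaptive approximation that reads $N$ transition distributions and, for every Markov kernel on $[0,1]$, satisfies the balance equations to within $1/N$. No deterministic method that reads $N$ transition distributions and returns $N$ atoms can guarantee less. If a stationary distribution exists and the balance equations have a finite condition number $\Gamma$, the error is at most $\Gamma/N$. Compactness and uniqueness imply $\Gamma<\infty$ without Lipschitz continuity, and one coarse grid then certifies a bound on $\Gamma$. We also prove $\Gamma<\infty$, with no smoothness assumption, for the G/G/1+G queue in which service and patience times are bounded and a service time can be shorter than an inter-arrival time. On $[0,1]^d$, a second method has residual $O((\log N)^{d+1}/N)$ when the marginals of the transition distributions are uniformly Hölder.

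*Key words:* stationary distribution, finite approximation, Kolmogorov distance, adaptive grid, queues with abandonment.

## 1. Introduction.

The long-run performance of a system modeled by a Markov chain (MC) is an integral against a distribution that is known only implicitly. Given a transition kernel $P$ on $\Omega=[0,1]$ and a performance function $\phi$, the task is to evaluate

$$p(\phi)=\int_\Omega\phi\,dp,\tag{P1}$$

$$\text{where}\quad p([0,x])=\int_\Omega P(u,[0,x])\,p(du)\quad\text{for all }x\in\Omega.\tag{P2}$$

Li and Mehrotra [11] replace (P2) by the balance equations of an MC on a grid. They prove a computable supremum-norm error bound (their Theorem 1). They prove consistency for compact transition operators with a unique normalized fixed point (their Theorem 3). If the kernel is also Lipschitz in both variables, they obtain the rate $O(1/N)$ with $N$ states (their Theorem 4).

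These assumptions let them choose the grid from the regularity of the kernel. We instead choose each new state from the probability flow of the finite chains already solved. The rate $1/N$ then needs only stability of (P2).

### 1.1. Contributions and Techniques.

**A Residual Bound for Every Kernel.** Our method reads at most $N$ rows $P(u,\cdot)$ and returns a distribution that satisfies (P2) to within $1/N$, for every Markov kernel on $[0,1]$. If a stationary distribution exists and (P2) has condition number $\Gamma<\infty$, the error is at most $\Gamma/N$ (Theorem 1).

**Weaker Assumptions.** The conditions under which [11] proves only consistency already give error $O(1/N)$ for our method, with a computable constant (Theorem 2). Under those conditions, the bound of [11] can be as large as order $N^{-\alpha}$ on every grid, for any fixed $\alpha\in(0,1)$. Consistency of our method needs still less (Theorem 3).

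**Optimality.** The residual $1/N$ is exactly minimax among deterministic methods that read $N$ rows and return $N$ atoms. Over kernels with $\Gamma\le\bar\Gamma$, where $\bar\Gamma\ge5$, our error is minimax up to an absolute constant among all deterministic methods that read $N$ rows, whatever the form of their output (Theorem 4).

**The G/G/1+G Queue.** We obtain error $O(1/N)$ under the boundedness and ergodicity assumptions of [11], with all differentiability assumptions removed (Theorem 5).

**Several Dimensions.** On $[0,1]^d$, a different method has residual $O((\log N)^{d+1}/N)$ when the rows have uniformly Hölder marginals (Theorem 6).

**Technique.** In one dimension, we accumulate weight and never remove it. Each interval between neighboring states sends its incoming probability to its more recently created endpoint. This freezes the imbalance at the other endpoint, so errors from successive refinements do not add up.

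### 1.2. Related Literature.

**MC Finite Approximation.** The closest work is [11]. Table 1 compares the assumptions. Our results concern a new choice of states and weights, not the fixed-grid scheme of [11].

*Table 1. Assumptions for each conclusion on $[0,1]$. Conditions 1–3 are recalled in Section 2.*

| Conclusion | Li and Mehrotra [11] | This paper |
|---|---|---|
| Residual at most $1/N$ | Not stated | None |
| Error $O(1/N)$ | Conditions 1–3 and a Lipschitz kernel | $p$ exists and $\Gamma<\infty$ |
| Consistency | Conditions 1–3 | Regulated kernel and uniformly convergent time averages |
| G/G/1+G queue | Bounded, ergodic and smooth | Bounded and ergodic |

Hervé and Ledoux [8] treat geometrically ergodic chains whose transition densities are Hölder in the current state. Pacifico, Liberalquino and Nisoli [16] certify errors of the order of the mesh for maps of a torus with additive noise of bounded variation. Both works assume densities and measure error in total variation, so their results are not comparable with ours.

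**Comparison with Deterministic Simulation.** Dick and Rudolf [5] prove that suitable driver sequences exist with discrepancy close to $N^{-1/2}$, and $N^{-1+\delta}$ under additional assumptions. Array methods [10] also improve on Monte Carlo under structural assumptions. These methods use sampled transitions, which carry less information than rows.

**Sources of Ideas.** Bounding a cumulative imbalance is the principle behind rotor walks on countable state spaces [9]. Splitting an overloaded cell at its median is used to maintain histograms [7]. Certifying stability on a coarse grid is the strategy of [6, 16]. Section 6 applies the Steiner-point estimate of Bubeck et al. [1], whose use for near-$1/N$ oracle bounds appears in [12, 13]; see also [2]. It combines this estimate with the dyadic factorization used in discrepancy theory [14]. To our knowledge, the rounding rule of Approximation 1 and its residual bound are new.

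### 1.3. Organization.

Section 2 defines the method, and Section 3 proves its error bounds. Section 4 treats consistency and optimality. Section 5 verifies stability for the queue, and Section 6 treats several dimensions. Section 7 concludes. The Appendix states the standard results that we use.

## 2. Preliminaries.

### 2.1. Notations and a Condition Number.

Let $P$ be a Borel Markov kernel on $\Omega$, and put $\kappa(x,u)=P(u,[0,x])$. For a finite signed measure $\sigma$, let

$$\|\sigma\|=\sup_{x\in\Omega}|\sigma([0,x])|.$$

This is the supremum norm of [11]. It also bounds $|\sigma([0,x))|$. The *residual* of a probability distribution $\nu$ is $\|\nu-\nu P\|$.

Let $\mathcal M_0$ be the space of finite signed measures of total mass zero. The *condition number* $\Gamma$ is the least constant such that

$$\|\sigma\|\le\Gamma\,\|\sigma-\sigma P\|\qquad\text{for all }\sigma\in\mathcal M_0,\tag{1}$$

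with $\Gamma=\infty$ if there is none. If $\Gamma<\infty$, there is at most one stationary distribution.

Write $V(f)$ for the total variation of a function $f$ on $\Omega$, and set $V_n=\sup_xV(P^n(\cdot,[0,x]))$. The first claim below is Koksma's inequality.

**Lemma 1 (Variation Bounds).** *If $\sigma\in\mathcal M_0$ and $V(f)<\infty$, then $|\sigma(f)|\le V(f)\|\sigma\|$. Consequently, $\|\sigma P^n\|\le V_n\|\sigma\|$ and $\Gamma\le\sum_{n\ge0}V_n$.*

*Proof.* Write $f=f(0)+f_1-f_2$, where $f_1,f_2$ are nondecreasing, vanish at $0$, and satisfy $f_1(1)+f_2(1)=V(f)$. Each nonempty set $\{f_i>s\}$ has the form $(x,1]$ or $[x,1]$. Hence $|\sigma(\{f_i>s\})|\le\|\sigma\|$. Integrating over $0<s<f_i(1)$ proves the first claim, and the second follows.

If $\sum_nV_n<\infty$, the third follows by letting $n\to\infty$ in $\sigma=\sum_{k<n}(\sigma-\sigma P)P^k+\sigma P^n$. ∎

For comparison, we recall the kernel conditions of [11]. A *grid* is a finite set $0=c_1<\dots<c_J=1$.

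**Condition 1.** $V_1<\infty$.

**Condition 2.** For each $\varepsilon>0$, there is a grid such that $V(\kappa(x,\cdot)-\kappa(x',\cdot))<\varepsilon$ and $|\kappa(x,1)-\kappa(x',1)|<\varepsilon$ whenever $x,x'$ lie in the same $[c_j,c_{j+1})$.

Under Condition 1, $P$ extends continuously to the uniform closure $\bar{\mathbf X}$ of the distribution functions of finite signed measures.

**Condition 3.** There is a stationary distribution $p$, and its multiples are the only fixed points of $P$ in $\bar{\mathbf X}$.

If Condition 1 holds, $p$ exists and $\Gamma<\infty$, then Condition 3 holds. Indeed, (1) extends to the closure of $\mathcal M_0$, and for any fixed point $F$ it forces $F-F(1)p=0$.

An *$N$-row method* is a deterministic procedure that selects at most $N$ points $u$, receives the row $P(u,\cdot)$ at each, and returns a probability distribution. Each selection may depend on the earlier rows. The $N$-state scheme of [11] on a given grid is such a method. We assume exact arithmetic throughout.

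### 2.2. An Adaptive Finite Approximation.

The *gaps* of a grid are the open intervals between consecutive grid points.

**Approximation 1.** Start with the grid $S_2=\{0,1\}$ and the measure $m_1=0$. For $n=2,\dots,N$, perform the following steps.

1. **Round.** Let $R_n$ be the following kernel, which fixes every point of $S_n$. For $n=2$, it sends each point of $(0,1)$ to $0$ or $1$ with equal probability. For $n\ge3$, it sends each gap to its *younger* endpoint, meaning the one inserted later.

2. **Solve.** Let $\pi_n$ be any stationary distribution of the finite MC with kernel $PR_n$ on $S_n$. If $\pi_nP$ gives no mass to any gap, stop and return $\nu_N=\pi_n$.

3. **Accumulate.** Put $m_n=m_{n-1}+\beta_n\pi_n$ and $\mu_n=m_nP$. Here $\beta_n\ge0$ is the largest number for which $\mu_n(I)\le2$ for every gap $I$ of $S_n$.

4. **Split.** If $n<N$, take the leftmost gap $(a,b)$ with $\mu_n((a,b))=2$. Form $S_{n+1}$ by inserting its median $c=\min\{x>a:\mu_n((a,x])\ge1\}$.

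If the procedure has not stopped in Step 2, return $\nu_N=m_N/m_N(\Omega)$.

Step 3 is well defined. The value $\beta_n=0$ is feasible by induction, and large values are infeasible because $\pi_nP$ charges some gap. At the maximum, some gap has mass exactly $2$. The point $c$ in Step 4 lies in $(a,b)$ and satisfies

$$\mu_n((a,c))\le1,\qquad\mu_n((c,b))\le1.\tag{2}$$

Only rows at points of the final grid are read. The output is a weighted average of stationary distributions of finite MCs, which need not be irreducible.

## 3. Errors of the Adaptive Approximation.

**Theorem 1 (Residual and Error Bounds).** *For every Markov kernel $P$ on $[0,1]$ and every $N\ge2$, Approximation 1 is an $N$-row method. Its output is supported on at most $N$ points and satisfies*

$$\|\nu_N-\nu_NP\|\le\frac1N.$$

*If $P$ has a stationary distribution $p$ and $\Gamma<\infty$, then, for every $\phi$ of bounded variation,*

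$$\|\nu_N-p\|\le\frac\Gamma N,\qquad|\nu_N(\phi)-p(\phi)|\le\frac{\Gamma\,V(\phi)}N.$$

The proof has two parts. The unnormalized imbalance $m_nP-m_n$ always has norm at most $1$ (Subsection 3.1), while the total weight is at least $n$ (Subsection 3.2). Subsection 3.3 then computes a bound on $\Gamma$.

### 3.1. Bounded Imbalance.

**Lemma 2 (Imbalance).** *After Step 3 of stage $n$, we have $\|\mu_n-m_n\|\le1$.*

*Proof.* Put $D_n=\mu_n-m_n$. The measure $m_n$ does not charge a gap $(a,b)$ of $S_n$, so

$$D_n([0,x])=D_n([0,a])+\mu_n((a,x]),\qquad a\le x<b.\tag{3}$$

Call the gap *tight at $a$* if $D_n([0,a])=-1$, and *tight at $b$* if $D_n([0,b))=1$. By (3), a gap of mass $2$ that is tight at one end is tight at both.

At stage 2, we have $\mu_2((0,1))=2$ and $m_2=\mu_2R_2$. Hence $m_2(\{0\})=\mu_2(\{0\})+1$, and the only gap is tight at both ends.

We claim that, at every stage $n\ge3$, each gap is tight at its older end. By induction, the gap split at stage $n-1$ was tight at both ends. Those ends are the older ends of the two new gaps, and the other gaps are unchanged. Thus every gap of $S_n$ is tight at its older end with respect to $D_{n-1}$.

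Since $\pi_n=\pi_nPR_n$, we have

$$D_n-D_{n-1}=\beta_n(\pi_nP-\pi_nPR_n).$$

Consider a gap $(a,b)$ of $S_n$.

- If $a$ is older, $R_n$ sends the gap to $b$. It therefore maps each of $[0,a]$ and $(a,1]$ into itself, and $D_n([0,a])=D_{n-1}([0,a])$.
- If $b$ is older, $R_n$ maps each of $[0,b)$ and $[b,1]$ into itself, and $D_n([0,b))=D_{n-1}([0,b))$.

This proves the claim.

On each $[a,b)$, the function in (3) is nondecreasing and rises by at most $2$. It either starts at $-1$ or has final limit $1$, so it stays in $[-1,1]$. Finally, $D_n([0,1])=0$. ∎

### 3.2. Growth of the Total Weight.

**Lemma 3 (Weight).** *After Step 3 of stage $n$, we have $m_n(\Omega)\ge n$.*

*Proof.* For a nonnegative measure $\mu$ and a grid $S$, define

$$\Phi(\mu,S)=\mu(S)+\sum_{I\text{ a gap of }S}\min\{\mu(I),1\}.$$

This quantity is nondecreasing in $\mu$, and $\Phi(\mu_2,S_2)\ge1$.

Before a split, the selected gap contributes $1$. By (2), its three parts $(a,c)$, $\{c\}$ and $(c,b)$ afterwards contribute their full masses, which sum to $2$. Thus each split raises $\Phi$ by $1$. Since $\mu_{n+1}\ge\mu_n$, it follows that $\Phi(\mu_n,S_n)\ge n-1$.

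Some gap of $S_n$ has mass $2$ and contributes only $1$. Therefore

$$m_n(\Omega)=\mu_n(\Omega)\ge\Phi(\mu_n,S_n)+1\ge n.\qquad∎$$

*Proof of Theorem 1.* If the procedure stops in Step 2, then $\pi_nP=\pi_nPR_n=\pi_n$, and the residual is zero. Otherwise, Lemmas 2 and 3 give

$$\|\nu_N-\nu_NP\|=\frac{\|m_N-\mu_N\|}{m_N(\Omega)}\le\frac1N.$$

The remaining claims follow from (1) and Lemma 1 with $\sigma=\nu_N-p$. ∎

**Remark 1 (Work).** The method uses $O(N^2)$ probabilities of gaps and grid points. It also computes at most $N-1$ finite stationary vectors and at most $N-2$ medians of mixtures of rows. The scheme of [11] computes only one stationary vector, so our gain is in accuracy per state and in assumptions.

### 3.3. Computing the Constant.

Assume Condition 1 and fix any grid $c_1<\dots<c_J$. Define

$$\varepsilon=\max_{j<J}\ \sup_{c_j\le x<c_{j+1}}V\big(\kappa(x,\cdot)-\kappa(c_j,\cdot)\big),$$

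$$B_{ji}=\kappa(c_j,c_i)-\kappa(c_j,c_{i+1}),\qquad1\le i,j<J.$$

If $\mathrm{Id}-B$ is invertible, let $\gamma$ be the largest absolute row sum of its inverse, and put $g=1+V_1\gamma$. We say that the grid *passes* if $\mathrm{Id}-B$ is invertible and $g\varepsilon<1$.

**Theorem 2 (A Computable Constant).** *Assume Condition 1.*

*(i) If a grid passes, then $\Gamma\le g/(1-g\varepsilon)$.*

*(ii) If Conditions 2 and 3 also hold, then $\Gamma<\infty$. Grids with arbitrarily small $\varepsilon$ exist, and every grid with sufficiently small $\varepsilon$ passes. As $\varepsilon\to0$, the bound in (i) has upper limit at most $1+V_1\Gamma$.*

Thus, given $V_1$ and $\varepsilon$, one matrix inversion on a passing grid certifies an error bound of order $1/N$ for all $N$.

*Proof.* Let $R$ round each point up to the grid, fixing the grid points. For $c_j\le x<c_{j+1}$, we have $\sigma PR([0,x])=\sigma P([0,c_j])$. Lemma 1 therefore gives, for $\sigma\in\mathcal M_0$,

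$$\|\sigma PR\|\le V_1\|\sigma\|,\qquad\|\sigma P-\sigma PR\|\le\varepsilon\|\sigma\|.\tag{4}$$

Represent a grid-supported $\zeta\in\mathcal M_0$ by the vector $(\zeta([0,c_j]))_{j<J}$. Summation by parts shows that $\zeta\mapsto\zeta PR$ has matrix $B$. Hence $\gamma$ is the least constant with $\|\zeta\|\le\gamma\|\zeta-\zeta PR\|$ for all such $\zeta$.

(i) Given $\sigma\in\mathcal M_0$, put $\zeta=\sigma PR$ and $\rho=\sigma-\zeta$. Then $\zeta-\zeta PR=\rho PR$, so $\|\zeta\|\le\gamma V_1\|\rho\|$. By (4),

$$\|\sigma\|\le g\|\rho\|\le g\|\sigma-\sigma P\|+g\varepsilon\|\sigma\|.$$

Rearranging proves (i).

(ii) Condition 2 provides grids with $\varepsilon\to0$. By (4), $P$ is then a norm limit of finite-rank operators on the closure of $\mathcal M_0$, so it is compact there. By Condition 3, it has no nonzero fixed point in that space. The Fredholm alternative (A1) gives $\Gamma<\infty$.

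For grid-supported $\zeta\in\mathcal M_0$, (1) and (4) give

$$\|\zeta\|\le\Gamma\|\zeta-\zeta PR\|+\Gamma\varepsilon\|\zeta\|.$$

When $\Gamma\varepsilon<1$, it follows that $\mathrm{Id}-B$ is invertible and $\gamma\le\Gamma/(1-\Gamma\varepsilon)$. This proves the remaining claims. ∎

**Remark 2 (A Strict Improvement under Conditions 1–3).** The bound in [11, Theorem 1] is $e_1e_2$. The factor $e_1$ is the largest supremum-norm difference between a true row and its discrete replacement. The factor $e_2$ is the norm of $(\mathrm{Id}-\mathcal K)^{-1}$ for a finite-rank operator $\mathcal K$ on $\bar{\mathbf X}$, so $e_2\ge1$.

Consider $X_{n+1}=X_n/4+3\xi_n/4$, where the $\xi_n$ are independent with distribution function $x^\alpha$ on $[0,1]$ and $0<\alpha<1$. This contracting recursion has a stationary distribution. Also $V_1=3^{-\alpha}$, so $\Gamma\le(1-3^{-\alpha})^{-1}$. Condition 2 follows from continuity of translation in $L^1$, applied to the density of $\xi_n$. Thus Conditions 1–3 hold.

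Every $N$-point grid misses an open interval $(y,y+1/(4N))\subset[0,1/4]$. The row at $4y$ gives this interval mass $(3N)^{-\alpha}$. Consequently,

$$e_1e_2\ge\tfrac12(3N)^{-\alpha}\ \text{ on every grid},\qquad\text{whereas}\qquad\|\nu_N-p\|\le\frac1{(1-3^{-\alpha})N}.$$

## 4. Consistency and Optimality.

### 4.1. Consistency without a Finite Condition Number.

A function is *regulated* if it has finite one-sided limits everywhere. Call $P$ regulated if $P(\cdot,I)$ is regulated for every interval $I$. Condition 1 implies this, because $P(\cdot,[0,x))$ is a pointwise limit of functions of variation at most $V_1$.

Let $A_n=n^{-1}\sum_{k=0}^{n-1}P^k$.

**Theorem 3 (Consistency).** *Let $P$ be regulated, with a stationary distribution $p$. The following are equivalent.*

*(a) Every sequence of probability distributions whose residuals tend to zero converges to $p$ in $\|\cdot\|$.*

*(b) $\sup_u\|A_n(u,\cdot)-p\|\to0$.*

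*In particular, (b) implies $\|\nu_N-p\|\to0$.*

Every uniformly ergodic MC satisfies (b), and Conditions 1–3 imply (a) by Theorem 2. The proof follows the classical argument for unique ergodicity [15], with regulated functions in place of continuous ones.

*Proof.* The residual of $A_n(u,\cdot)$ is $\|\delta_u-P^n(u,\cdot)\|/n\le1/n$. Applying (a) along every sequence $(u_n)$ gives (b).

Conversely, assume (b), and let $\lambda_j$ have residuals tending to zero. The measures $\lambda_j-\lambda_jP$ have total variation at most $2$, and their integrals against any step function tend to zero. By (A2), the same holds for every regulated function.

The kernel $P$ maps step functions to regulated functions and does not increase uniform distances. It therefore preserves regulated functions. Testing against $P^k\mathbf1_I$, for an interval $I$, gives $\lambda_jP^k(I)-\lambda_jP^{k+1}(I)\to0$ for every $k$. Hence $\lambda_j(I)-\lambda_jA_n(I)\to0$ for every $n$.

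For $I=[0,x]$ or $I=[0,x)$, it follows that

$$\limsup_j|\lambda_j(I)-p(I)|\le\sup_u\|A_n(u,\cdot)-p\|.$$

Let $n\to\infty$ and apply (A3) to obtain (a). The last assertion follows from Theorem 1. ∎

### 4.2. Optimality.

**Theorem 4 (Lower Bounds).** *Let $N\ge2$.*

*(i) For every $N$-row method whose output is supported on at most $N$ points, there is a kernel on which its residual is at least $1/N$.*

*(ii) For every $N$-row method and every $\bar\Gamma\ge5$, there is a kernel with $\Gamma\le\bar\Gamma$ on which its error is at least $\frac1{64}\min\{1,\bar\Gamma/N\}$. The kernel can be chosen Lipschitz and satisfying Conditions 1–3.*

*(iii) Suppose that $\Gamma<\infty$ and that $p$ is a stationary distribution whose non-atomic part has mass $\delta>0$. Then every distribution $\hat p$ supported on at most $N$ points satisfies*

$$\|\nu_N-p\|\le\frac{3\Gamma}{\delta}\,\|\hat p-p\|.$$

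Part (iii) is a non-asymptotic form of the near-optimality in [11, Theorem 4], with neither compactness nor Lipschitz continuity.

*Proof.* (i) Consider all runs of the method in which every row received is a point mass at a rational number. There are countably many such runs. Hence the points that they select, or put in the support of their output, form a countable set $Z$.

Choose $\theta\in(0,1)\setminus Z$, and fix an enumeration of the rationals. Put $T(\theta)=\theta$. For $u\ne\theta$, let $T(u)$ be the first rational strictly between $u$ and $\theta$. The map $T$ is Borel. Let $P(u,\cdot)=\delta_{T(u)}$.

By induction, the method never selects $\theta$. Its output $\nu$ therefore has an atom $u\ne\theta$ of mass at least $1/N$. If $u<\theta$, then $T(v)\le u$ implies $v<u$, and so

$$\nu([0,u])-\nu P([0,u])\ge\nu(\{u\})\ge1/N.$$

If $u>\theta$, use $[u,1]$ in the same way.

(ii) Let $\lambda_A$ and $\lambda_B$ be uniform on $A=[0,1/3]$ and $B=[2/3,1]$. For a Lipschitz function $f:\Omega\to[0,1]$, define

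$$P_f(u,\cdot)=f(u)\lambda_A+(1-f(u))\lambda_B,\qquad\vartheta=\lambda_A(f)-\lambda_B(f).$$

This kernel is Lipschitz and satisfies Conditions 1 and 2. For $\sigma\in\mathcal M_0$ and $n\ge1$, we have $\sigma P_f^n=\sigma(f)\vartheta^{n-1}(\lambda_A-\lambda_B)$. If $0\le\vartheta<1$, the condition number and the stationary distribution $p_f$ therefore satisfy

$$\Gamma\le1+\frac{V(f)}{1-\vartheta},\qquad p_f(A)=\frac{\lambda_B(f)}{1-\vartheta}.$$

In particular, Condition 3 holds.

Put $\alpha=1/(\bar\Gamma-1)\le1/4$. Let $f_0$ equal $1-\alpha$ on $A$ and $\alpha$ on $B$, and be linear in between. When run on $P_{f_0}$, the method selects no point in some open subinterval of $A$ of length $1/(3(N+1))$. Obtain $f_1$ from $f_0$ by subtracting a tent function of height $1/2$ on that interval. The method returns the same output for $P_{f_0}$ and $P_{f_1}$.

With $h=1/(4(N+1))$, the two values of $\vartheta$ are $1-2\alpha$ and $1-2\alpha-h$. Both lie in $[0,1)$. Both functions have variation at most $2$, so both kernels have $\Gamma\le1+1/\alpha=\bar\Gamma$. Moreover,

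$$p_{f_0}(A)-p_{f_1}(A)=\frac{h}{2(2\alpha+h)}.$$

On one of the two kernels, the error is at least half of this difference. That half equals

$$\frac1{4(8\alpha(N+1)+1)}\ \ge\ \frac1{4(15N/\bar\Gamma+1)}\ \ge\ \frac1{64}\min\{1,\bar\Gamma/N\}.$$

(iii) The complement of the support of $\hat p$ consists of at most $N+1$ intervals. One of them has $p$-mass at least $\delta/(N+1)$. Hence

$$\|\hat p-p\|\ge\frac{\delta}{2(N+1)}\ge\frac\delta{3N}.$$

Now apply Theorem 1. ∎

## 5. Verifying Stability for the G/G/1+G Queue.

Consider a single first-come-first-served server. A customer leaves if service has not begun when her patience runs out. Let $(s_n)$, $(t_n)$ and $(y_n)$ be mutually independent i.i.d. sequences of nonnegative service, inter-arrival and patience times. The virtual waiting time evolves by the random maps

$$T_n(w)=\big[w+s_n\mathbf1\{w<y_n\}-t_n\big]_+.$$

**Assumption 1.** There are constants with $s_n\le\bar s$, $y_n\le\bar y$ and $\bar s+\bar y\le1$. Also, $\mathbb P(s_1<t_1)>0$.

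These are the boundedness and ergodicity assumptions of [11]. That paper also requires a bounded patience density and two bounded derivatives of the inter-arrival distribution function.

Define $Z_0=1$, $Z_n=[\min\{Z_{n-1}+s_n,1\}-t_n]_+$ and $\tau=\min\{n:Z_n=0\}$.

**Theorem 5 (Stability without Smoothness).** *Under Assumption 1, the waiting-time MC has a stationary distribution $p$, and $\Gamma<\infty$. Hence $\|\nu_N-p\|\le\Gamma/N$. If the patience distribution function is Lipschitz on $\mathbb R$ with constant $\ell$, then*

$$\Gamma\le\mathbb E\tau+\ell\,\mathbb E[\tau(\tau-1)].$$

We bound $V_n$ by counting the monotone pieces of $F_n=T_n\circ\dots\circ T_1$. The block argument below is in the spirit of Buzzi's entropy bound for piecewise isometries [3].

*Proof.* (*Coalescence.*) For some $a>0$, the event $s_n-t_n\le-a$ has positive probability. A run of $\lceil1/a\rceil$ such steps takes $Z$ to zero, so $\tau$ has a geometric tail.

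Since $w+s_n\mathbf1\{w<y_n\}\le1$ on $\Omega$, induction gives $F_n\le Z_n$. Thus $F_n$ is constant for $n\ge\tau$. This coupling and (A4) give a stationary distribution.

(*Pieces.*) We construct a partition of $\Omega$ into at most $2^n$ intervals, on each of which $F_n$ is nondecreasing and 1-Lipschitz. Start with the single piece $\Omega$. If $F_{n-1}$ takes both a value below $y_n$ and a value at least $y_n$ on a piece, cut that piece at its first point where $F_{n-1}\ge y_n$. Assign the cut point to the right-hand part. All cut points are then distinct.

If $F_n$ is nondecreasing on each of $q$ intervals partitioning $\Omega$, then $V(\mathbf1\{F_n\le x\})\le2q-1$. The variation is zero if $F_n$ is constant. Since

$$P^n(u,[0,x])=\mathbb E\,\mathbf1\{F_n(u)\le x\},$$

the expectations of these bounds control $V_n$.

(*Lipschitz patience.*) Condition on all service and inter-arrival times and on $y_1,\dots,y_{n-1}$. The image of a piece $I$ under $F_{n-1}$ has length at most $|I|$. The piece is therefore cut with probability at most $\ell|I|$, so each step adds at most $\ell$ cuts in conditional expectation.

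The time $\tau$ depends only on the service and inter-arrival times. Hence

$$V_n\le(1+2\ell n)\,\mathbb P(\tau>n).$$

Summing over $n\ge0$ and using Lemma 1 gives the explicit bound.

(*Arbitrary patience.*) Choose $m$ with $\mathbb P(\tau>m)\le1/8$. Let $\Delta$ be the least distance between two cuts of $F_m$, with $\Delta=\infty$ if there are fewer than two. Since $\Delta>0$, there is an integer $K$ with $\mathbb P(\Delta\le1/K)\le2^{-m-2}$. Define

$$M=\begin{cases}0,&\tau\le m,\\2,&\tau>m\text{ and }\Delta>1/K,\\2^m,&\text{otherwise.}\end{cases}$$

Then $\mathbb EM\le1/2$. Successive blocks of $m$ inputs define independent copies $M_1,M_2,\dots$ of $M$.

Divide $\Omega$ into $K$ intervals of length $1/K$, and refine them block by block. At every stage, the image of a piece is an interval of length at most $1/K$. If the next block has $\Delta>1/K$, this image meets at most two of that block's pieces. In every case, it meets at most $2^m$.

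Write $n=km+j$ with $0\le j<m$. If one of $M_1,\dots,M_k$ is zero, then $F_n$ is constant. Otherwise, $\Omega$ is partitioned into at most $K2^jM_1\cdots M_k$ intervals on which $F_n$ is nondecreasing. Therefore $V_n\le2K2^j2^{-k}$, and Lemma 1 gives $\Gamma\le K2^{m+2}$. ∎

Theorem 5 covers deterministic and empirical input distributions, for which the bound of [11] need not tend to zero. For example, suppose that

$$c=\mathbb P(s_1=t_1)\,\mathbb P(y_1>u_0)>0\quad\text{for some }u_0>0.$$

Then $P(u,\{u\})\ge c$ for all $u\le u_0$. Taking $u$ off the grid shows that $e_1e_2\ge c/2$ on every grid.

## 6. Multi-Dimensional States.

Now let $\Omega=[0,1]^d$, and read $[0,x]$ as the box $\prod_i[0,x_i]$. The norm, the residual, the condition number and $N$-row methods are defined as before.

**Theorem 6 (Residuals in Dimension $d$).** *Suppose that each axis is given with a partition into at most $2^L$ intervals. Suppose that each interval is either a single point or has probability at most $\eta$ under the corresponding marginal of every row. Then there is an $N$-row method whose output $\nu$ is supported on at most $N$ points and satisfies*

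$$\|\nu-\nu P\|\le\frac{10\,(L+1)^d\sqrt{(dL+1)\log(2N)}}N+d\eta.\tag{5}$$

*If $p$ is stationary and $\Gamma<\infty$, then $\|\nu-p\|$ is at most $\Gamma$ times this bound.*

Suppose that the marginal distribution functions of the rows are Hölder with a common known exponent and constant, apart from jumps at finitely many fixed known points. We may then take $\eta=1/N$ and $L=O(\log N)$. For fixed $d$, (5) becomes $O((\log N)^{d+1}/N)$. The residual bound requires no regularity in the current state.

*Proof.* (*Features.*) Index the intervals of each axis in increasing order by $1,\dots,2^L$, adding empty intervals if needed. A *dyadic box* is a product of dyadic blocks of indices. Let $\psi(u)$ be the vector of indicators of the dyadic boxes, evaluated at the cell of $u$. It has exactly $\Lambda=(L+1)^d$ nonzero entries. Put

$$a(u)=\int\psi(y)\,P(u,dy)-\psi(u).$$

Both terms are nonnegative vectors of squared Euclidean length at most $\Lambda$. Hence $|a(u)|^2\le2\Lambda$.

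A *grid box* $O$ is a product of initial blocks $\{1,\dots,j_i\}$ of indices, and we identify it with the union of its cells. There are $2^{dL}$ grid boxes. Each is a disjoint union of at most $\Lambda$ dyadic boxes. Thus $\mathbf1_O=\langle b_O,\psi\rangle$ for a vector with $|b_O|^2\le\Lambda$. Let $K_0$ be the convex hull of the vectors $\pm b_O$.

(*Selection of rows.*) Let $\epsilon$ be the first term on the right of (5), and let $\xi$ be a standard Gaussian vector. For a nonempty compact convex set $K_k$, define

$$h_k(v)=\max_{z\in K_k}\langle z,v\rangle,\qquad z_k=\mathbb E[\xi\,h_k(\xi)].$$

The Steiner point $z_k$ is deterministic and lies in $K_k$ by (A5).

As long as $K_{k-1}\ne\emptyset$, choose $u_k$ to maximize $\langle z_{k-1},\psi(u)\rangle$. This function of $u$ takes finitely many values. Read the row at $u_k$, and put

$$a_k=a(u_k),\qquad K_k=\{z\in K_{k-1}:\langle z,a_k\rangle\ge\epsilon\}.$$

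The choice of $u_k$ gives $\langle z_{k-1},a_k\rangle\le0$.

(*Termination.*) Suppose that $K_N\ne\emptyset$. The sets are nested and $K_0$ is symmetric, so $h_0\ge h_1\ge\dots\ge h_N\ge-h_0$. Therefore

$$\begin{aligned}N\epsilon&\le\sum_{k=1}^N\langle z_k-z_{k-1},a_k\rangle\\&\le\mathbb E\sum_{k=1}^N|\langle\xi,a_k\rangle|\,\big(h_{k-1}(\xi)-h_k(\xi)\big)\\&\le2\,\mathbb E\Big[\max_k|\langle\xi,a_k\rangle|\cdot\max_O|\langle\xi,b_O\rangle|\Big].\end{aligned}$$

Centered Gaussian variables $Y_1,\dots,Y_n$ with variances at most $v$ satisfy $\mathbb Ee^{Y_i^2/(4v)}\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max_iY_i^2\le4v\log(2n)$. By the Cauchy–Schwarz inequality,

$$N\epsilon\le8\sqrt{2\log2}\;\Lambda\sqrt{(dL+1)\log(2N)}.$$

Since $8\sqrt{2\log2}<10$, this contradicts the definition of $\epsilon$. Thus $K_k=\emptyset$ for some $k\le N$.

(*Weights.*) For that $k$, we have $\max_{z\in K_0}\min_{i\le k}\langle z,a_i\rangle\le\epsilon$. By (A6), there are probability weights $\lambda_i$ such that $\langle z,\sum_i\lambda_ia_i\rangle\le\epsilon$ for all $z\in K_0$. Put $\nu=\sum_i\lambda_i\delta_{u_i}$. Taking $z=\pm b_O$ gives $|\nu(O)-\nu P(O)|\le\epsilon$ for every grid box.

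By the assumption on the marginals, each box $[0,x]$ lies between sets $O^-\subseteq O^+$, each a grid box or empty, with $\nu P(O^+\setminus O^-)\le d\eta$. Hence

$$\nu([0,x])\le\nu(O^+)\le\nu P(O^+)+\epsilon\le\nu P([0,x])+d\eta+\epsilon.$$

The reverse estimate uses $O^-$. This proves (5), and (1) gives the error bound. ∎

**Remark 3 (A Sufficient Condition for Stability).** Suppose that $P$ is uniformly ergodic in total variation and has a Lebesgue density $k(u,y)$. Suppose also that the mixed derivatives $\partial_u^Jk$ are bounded and continuous in $u$, for all $J\subseteq\{1,\dots,d\}$. Apply the identity

$$f(u)=f(\mathbf1)+\sum_{J\ne\emptyset}(-1)^{|J|}\int\mathbf1\{u_J\le x_J\}\,\partial^Jf(x_J,\mathbf1)\,dx_J$$

to $f=k(\cdot,y)$. For $\sigma\in\mathcal M_0$, it shows that the density of $\sigma P$ is bounded in absolute value by a constant times $\|\sigma\|$. Uniform ergodicity then gives $\|\sigma P^n\|\le Cr^n\|\sigma\|$ for some $C<\infty$ and $r<1$. Hence $\Gamma<\infty$, as in Lemma 1. The marginals are uniformly Lipschitz, so the error in Theorem 6 is $O((\log N)^{d+1}/N)$ for these chains.

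## 7. Conclusion.

On $[0,1]$, $N$ adaptively chosen rows always suffice to satisfy the balance equations to within $1/N$. The kernel affects the resulting error bound only through its condition number. This removes compactness and Lipschitz continuity from the rate guarantee of [11], and removes smoothness from its queueing application.

Our optimality results count rows and atoms, not arithmetic operations. The method of Section 6 also requires Gaussian integrals, whose cost we have not analyzed. The stationary error bounds do not cover chains whose time averages converge non-uniformly in the initial state. We do not know whether Theorem 6 holds without its assumption on the marginals.

## Appendix. Standard Results Used.

**(A1) Fredholm alternative.** If $T$ is a compact operator on a Banach space and $\mathrm{Id}-T$ is injective, then $\mathrm{Id}-T$ has a bounded inverse.

**(A2) Regulated functions.** A function on $[0,1]$ is regulated if and only if it is a uniform limit of step functions. Step functions are finite linear combinations of indicators of intervals, including single points.

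**(A3) Uniform convergence.** If probability distributions $\lambda_j$ converge to a probability distribution $p$ on every $[0,x]$ and every $[0,x)$, then $\|\lambda_j-p\|\to0$.

**(A4) Dobrushin's criterion [4].** If $\sup_{u,v,A}|P^n(u,A)-P^n(v,A)|<1$ for some $n$, then $P$ has a unique stationary distribution.

**(A5) Steiner point.** Let $K$ be a nonempty compact convex subset of Euclidean space with support function $h$, and let $\xi$ be standard Gaussian. Then $\mathbb E[\xi h(\xi)]=\mathbb E[\nabla h(\xi)]\in K$; see [1, 12].

**(A6) Minimax theorem.** For a nonempty compact convex set $K$ and vectors $a_1,\dots,a_k$,

$$\max_{z\in K}\min_i\langle z,a_i\rangle=\min_\lambda\max_{z\in K}\Big\langle z,\sum_i\lambda_ia_i\Big\rangle,$$

where $\lambda$ ranges over probability vectors.
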